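# A Metric Entropy Bound Is Sufficient for Learning Convex Sets

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Benedek and Itai conjectured that a concept class is probably approximately correct (PAC) learnable under a family of distributions whenever its metric entropy is bounded uniformly over the family. The conjecture is false in general. We prove it for the convex sets, under every family of distributions and in every dimension, finite or infinite. The entropy bound even implies uniform convergence and bounded entropy with inclusion. Under an arbitrary distribution on $\mathbb R^d$, the two entropies agree up to logarithmic factors, and the convex hull rule is within logarithmic factors of the best rule that knows the distribution. For lower layers, the conjecture is true in finite dimension and false in infinite dimension.**

*Index Terms*—**Convex sets, PAC learning, metric entropy, bracketing, families of distributions, Glivenko–Cantelli theorem.**

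## I. Introduction

Let $\mathscr C$ be a class of measurable subsets of a space $\mathscr X$, and let $\mathscr P$ be a family of probability measures on $\mathscr X$. A learner observes independent points $X_1,\dots,X_n$ with an unknown law $P\in\mathscr P$, is told which of them belong to an unknown $c\in\mathscr C$, and returns some $\hat c\in\mathscr C$. Its error is $d_P(c,\hat c)=P(c\triangle\hat c)$, which is required to be a measurable function of the sample. The class is *PAC learnable under* $\mathscr P$ if, for all $\epsilon,\delta>0$, some $n$ and some rule make the error exceed $\epsilon$ with probability less than $\delta$, whatever $P$ and $c$ may be.

Let $N(\epsilon,P)$ be the least number of open $d_P$-balls of radius $\epsilon$, with arbitrary measurable centers, that cover $\mathscr C$. A *bracket* is a pair of measurable sets $l\subset u$. It *contains* $c$ if $l\subset c\subset u$, and its *width* is $P(u\setminus l)$. Let $N_I(\epsilon,P)$ be the least number of brackets of width at most $\epsilon$ that together contain all of $\mathscr C$. The logarithms of $N$ and $N_I$ are the *metric entropy* and the *entropy with inclusion*. Always $N(2\epsilon,P)\le N_I(\epsilon,P)$, but in general $N$ gives no bound on $N_I$.

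The condition

$$\sup_{P\in\mathscr P}N(\epsilon,P)<\infty\quad\text{for every }\epsilon>0 \tag{1}$$

characterizes learnability when $\mathscr P$ has one element [1] and, subject to measurability, when it contains all measures [2]. Benedek and Itai [1] conjectured that it always does. Dudley, Kulkarni, Richardson, and Zeitouni [3] refuted this: every $P$ may have a small cover, and yet no sample of bounded size reveals which cover to use. Their example was strengthened in [4] and [5]. Several types of combinatorial characterization were ruled out in [6], and in [7] the same obstacle leads to a weaker benchmark than a learner who knows $P$. The positive results in [8] and [5] add hypotheses on $\mathscr P$.

Here we leave $\mathscr P$ arbitrary and consider the convex sets, the standard geometric class of infinite Vapnik–Chervonenkis (VC) dimension. For bounded densities on a bounded region, their entropy was estimated by Dudley [9] and Bronshtein [10], and for uniform distributions the convex hull is known to be rate optimal (see [11]). Uniform convergence over convex sets was studied for one measure by Ranga Rao [12] and by Elker, Pollard, and Stute [13], and under compactness assumptions in [14]. These results do not extend to arbitrary families by taking limits. Condition (1) is affine invariant, and a weak limit can shrink any configuration to an atom. Van Handel [15] derives finite brackets from finite covers for general classes, but needs finite covers under *all* measures.

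The purpose of this paper is to show that, for convex sets, (1) alone implies learnability, uniform convergence, and a uniform bound on $N_I$. This answers, for convex sets, the question left open in [3] of a necessary and sufficient condition. Section II proves the theorem; the main new step is Lemma 1. Section III gives rates that hold under every distribution on $\mathbb R^d$. Section IV settles the conjecture for the other classical example, the lower layers.

## II. Convex Sets

Let $\mathscr X$ be a separable real Banach space, let all measures be Borel, and let $\mathscr C$ be the class of closed convex subsets of $\mathscr X$. The *hull rule* returns the convex hull of the positive examples. Its error is measurable by Fubini's theorem. Write $P_n$ for the empirical measure. Write $\pi_n(P)$ for the probability that $X_1,\dots,X_n$ are in *convex position*, meaning that none lies in the convex hull of the others.

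*Theorem 1:* For every family $\mathscr P$, the following are equivalent.

a) Condition (1) holds.

b) $\sup_{P\in\mathscr P}N_I(\epsilon,P)<\infty$ for every $\epsilon>0$.

c) $\sup_{c\in\mathscr C}|P_n(c)-P(c)|\to0$ in outer probability, uniformly in $P\in\mathscr P$.

d) $\mathscr C$ is PAC learnable under $\mathscr P$.

e) $\sup_{P\in\mathscr P}\pi_n(P)^{1/n}\to0$.

When they hold, the hull rule learns $\mathscr C$ under $\mathscr P$.

The substance is that a) implies b). Until Lemma 4 we take $\mathscr X=\mathbb R^d$, $d\ge1$. Throughout, $C$ denotes a constant that depends only on $d$ and may change from line to line.

For a Borel set $B$ and $\eta>0$, call an open halfspace $H$ *light* if $P(B\cap H)\le\eta$. Let $W(B,\eta)$ be the set of points of $B$ that lie in a light halfspace. This is the *wet part* of [16], [17], for the restriction of $P$ to $B$. Put

$$w(\eta)=\sup_B P(W(B,\eta)).$$

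Given $0<\epsilon<1$ and a function $\varphi:(0,1]\to[1,\infty)$, define

$$\alpha_0=\epsilon,\qquad K_t=1+\lfloor32\ln\varphi(\alpha_t/32)\rfloor,\qquad \alpha_{t+1}=\frac{\alpha_t}{12(d+2)K_t}. \tag{2}$$

*Lemma 1:* If $N(\cdot,P)\le\varphi$ and $\eta=\alpha_{2^d}$, then $w(\eta)\le\epsilon$.

The entropy bound forces many points to be, nearly, convex combinations of others. We chain these relations together, using each round to lower the dimension of a flat (an affine subspace). In the end the flats are points. They surround a wet point, and each lies in the hulls of too many disjoint sets for a light halfspace to contain it.

*Proof:* Suppose that $P(W(B,\eta))>\epsilon$ for some $B$.

*Step 1: Discretization.* Take a compact $A\subset W(B,\eta)$ with $P(A)>\epsilon$. By compactness there is $\rho>0$ such that the closed ball of radius $2^{d+1}\rho$ about any point of $A$ lies in a light halfspace.

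Partition $A$ into finitely many Borel pieces of diameter at most $\rho$, and mark a point in each. For small $\theta\in(0,\eta]$, replace each piece $A'$ by $\lfloor P(A')/\theta\rfloor$ *particles*, each located at the marked point and carrying the measure $\theta P(\cdot\mid A')$. Thus particle $i$ has a location $x_i\in A$ and a measure $\nu_i$ of mass $\theta$, carried by the points of $A$ within distance $\rho$ of $x_i$. Moreover, $\sum_i\nu_i\le P$.

The *weight* of a set $J$ of particles is $\theta|J|$. We take $\theta$ so small that the total weight is at least $\epsilon$. Write $[J]=\operatorname{conv}\{x_j:j\in J\}$.

*Step 2: Relations.* Let $\alpha=\alpha_t$ and $K=K_t$. Let $G_1,\dots,G_K$ be disjoint groups of particles, each of weight between $\alpha/(2K)$ and $\alpha/K$. A *relation* $(i,D)$ consists of a *head* $i$ in some group and a set $D$ of at most $d+1$ particles from the other groups, such that $\operatorname{dist}(x_i,[D])\le2\rho$. We claim:

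> There is a family of relations, with the sets $\{i\}\cup D$ pairwise disjoint, whose heads all lie in one group and have total weight at least $\alpha/(4(d+2)K)$.

Take a maximal disjoint family of relations, and let $J_a$ be the set of unused particles of $G_a$. Suppose that the $J_a$ have total weight $\sigma\ge\alpha/4$. By maximality and Carathéodory's theorem, every $x_i$ with $i\in J_a$ is at distance more than $2\rho$ from $[\bigcup_{b\ne a}J_b]$.

For $S\subset\{1,\dots,K\}$, let $c_S\in\mathscr C$ be the closed $\rho$-neighborhood of $[\bigcup_{a\in S}J_a]$. For $i\in J_a$, the mass $\nu_i(c_S)$ is $\theta$ if $a\in S$ and $0$ otherwise. Hence

$$d_P(c_S,c_{S'})\ge\sum_{a\in S\triangle S'}\theta|J_a|.$$

Fix $S$ and choose $S'$ uniformly. The sum has mean $\sigma/2$, and $\sum_a(\theta|J_a|)^2\le\sigma\alpha/K$. By Hoeffding's inequality, the sum is at most $\sigma/4$ with probability at most $e^{-\sigma K/(8\alpha)}\le e^{-K/32}$. So a ball of radius $\alpha/32$ contains $c_{S'}$ for at most a fraction $e^{-K/32}$ of the $S'$. This gives $N(\alpha/32,P)\ge e^{K/32}>\varphi(\alpha/32)$, which is false.

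The used particles therefore have weight at least $\alpha/4$. At least a fraction $1/(d+2)$ of them are heads, and some group contains at least a fraction $1/K$ of the heads. This proves the claim.

*Step 3: Cutting down the flats.* At stage $t$ we shall have a set $G$ of particles of weight at least $\alpha_t$, pairwise disjoint sets of particles $Y_i$ for $i\in G$, and a finite family $\mathscr F$ of flats, such that for every $i\in G$,

$$[Y_i]\text{ meets every flat of }\mathscr F, \tag{3}$$

$$\operatorname{dist}\Big(x_i,\ \operatorname{conv}\big([Y_i]\cap\textstyle\bigcup\mathscr F\big)\Big)\le2t\rho. \tag{4}$$

At stage $0$, take all the particles, $Y_i=\{i\}$, and $\mathscr F=\{\mathbb R^d\}$. Each step replaces a flat of positive dimension by one or two of its hyperplanes. It thus lowers $\sum_{F\in\mathscr F}(2^{\dim F}-1)$, so after at most $2^d-1$ steps all the flats are points.

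To make the step, let $F\in\mathscr F$ have positive dimension. Let $E$ be the union of the other flats, and let $\psi$ be a linear functional that is not constant on $F$. By (3) and (4), within distance $2t\rho$ of each $x_i$, $i\in G$, there is a point

$$y_i=\lambda_ip_i+(1-\lambda_i)v_i,\qquad p_i\in[Y_i]\cap F,\quad v_i\in\operatorname{conv}([Y_i]\cap E),$$

with $0\le\lambda_i\le1$. (If $E$ is empty, then $\lambda_i=1$ and $v_i$ is absent.)

Order $G$ by the values $\psi(p_i)$, and take $K_t$ consecutive groups $G_1,\dots,G_{K_t}$ of $\lfloor\alpha_t/(K_t\theta)\rfloor$ particles each. Step 2 applies, since $\theta\le\eta\le\alpha_t/(2K_t)$. It gives disjoint relations whose heads lie in a single group $G_a$. Let $g^-$ and $g^+$ be the least and greatest values of $\psi(p_i)$ on $G_a$, and put $F^\pm=F\cap\{\psi=g^\pm\}$.

Fix one of these relations $(i,D)$. Then

$$g^-\le\psi(p_i)\le g^+,\qquad\text{while each }j\in D\text{ has }\psi(p_j)\le g^-\text{ or }\psi(p_j)\ge g^+. \tag{5}$$

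Put

$$Y_i'=Y_i\cup\bigcup_{j\in D}Y_j,\qquad T=\operatorname{conv}\big([Y_i']\cap(E\cup F^-\cup F^+)\big).$$

The sets $Y_i'$ belonging to different heads are disjoint. We show that $\operatorname{dist}(x_i,T)\le2(t+1)\rho$.

Since $(i,D)$ is a relation, some convex combination $y$ of the $y_j$, $j\in D$, is within $2(t+1)\rho$ of $x_i$. So is the whole segment from $y_i$ to $y$, and it suffices to find a point of $T$ on this segment. Write $y=\lambda p+(1-\lambda)v$, with $p\in\operatorname{conv}\{p_j:j\in D\}$ and $v\in\operatorname{conv}([Y_i']\cap E)$. Both $v_i$ and $v$ lie in $T$, so we are done if $\lambda_i=0$ or $\lambda=0$. Otherwise there are two cases.

First suppose that $g^-<\psi(p)<g^+$. By (5), $p$ lies on a segment in $[Y_i']\cap F$ having $\psi\le g^-$ at one end and $\psi\ge g^+$ at the other. This segment crosses $F^-$ and $F^+$, and $p$ lies between the crossing points. Hence $p\in T$, and so $y\in T$.

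In the remaining case, (5) shows that the segment from $p_i$ to $p$ contains a point $q$ of $F^-\cup F^+$. This segment lies in $[Y_i']$, so $q\in T$. As $s$ runs through $[0,1]$, the point

$$\frac{(1-s)\lambda_ip_i+s\lambda p}{(1-s)\lambda_i+s\lambda}$$

runs through the same segment. For an $s$ at which it equals $q$, the point $(1-s)y_i+sy$ is a convex combination of $q$, $v_i$, and $v$. It therefore lies in $T$.

Finally, by (5), each $[Y_i']$ meets $F^-$ only, $F^+$ only, or both. Keep the heads with the most frequent of these three patterns, and replace $F$ by those of $F^-,F^+$ that the pattern includes. The heads kept have weight at least $\alpha_{t+1}$, and (3) and (4) hold at stage $t+1$ with the sets $Y_i'$.

*Step 4: Conclusion.* At the last stage $t\le2^d-1$, the flats form a finite set $O$ of points. By (3), $O\subset[Y_i]$ for every $i\in G$.

Fix $i_0\in G$ and a light halfspace $H$ containing the closed ball of radius $2^{d+1}\rho$ about $x_{i_0}$. Let $H'$ be the halfspace of points whose closed $\rho$-ball lies in $H$. By (4), $H'$ meets $\operatorname{conv}O$, so it contains a point of $O$. For every $i\in G$ it then contains some $x_j$ with $j\in Y_i$, and $\nu_j(B\cap H)=\theta$ for this $j$. The $Y_i$ are disjoint, so

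$$P(B\cap H)\ge\theta|G|\ge\alpha_t>\eta.$$

This contradicts the lightness of $H$. □

To pass from $w$ to brackets we use two known theorems.

The first is the *net theorem* [2]. For a suitably measurable class of VC dimension $v$, and $0<s,\delta<1$, a sample of size at least $C_vs^{-1}\ln(2/(s\delta))$ meets every member of probability greater than $s$, except with probability at most $\delta$. We apply it to differences of two halfspaces and to halfspaces intersected with a fixed set.

The second is the *weak net theorem* [18]. For the uniform measure on a finite subset of $\mathbb R^d$, some set of at most $Cs^{-d-1}$ points of $\mathbb R^d$ meets every convex set of measure greater than $s$.

The weak net theorem holds for closed convex sets under any $P$. Indeed, approximate $P$ weakly by such uniform measures, and pass to a subsequence along which each net point converges or tends to infinity. A closed convex set of probability greater than $s$ contains a compact convex set with the same property. Every open convex neighborhood of the latter meets the nets eventually, so that set contains one of the limit points.

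The next lemma and its argument are essentially the container lemma of Braverman, Kol, Moran, and Saxena [19]. We include the proof for general $P$.

*Lemma 2:* For $0<\tau\le1/2$, there is a family $\mathscr H$ of at most $\tau^{-C}$ open halfspaces with the following property. Every open halfspace $H$ is contained in a union $U$ of at most $d+1$ members of $\mathscr H$ with $P(U\setminus H)\le\tau$.

*Proof:* By the net theorem, some set $S$ of at most $\tau^{-C}$ points affinely spans $\mathbb R^d$ and meets every difference of two open halfspaces of probability greater than $\tau/(d+1)$. Let $\mathscr H$ consist of the open sides of the hyperplanes spanned by points of $S$.

Let $H=\{f>0\}$ with $f$ affine. The affine functions that are nonnegative on $S\cap H$ and nonpositive on $S\setminus H$ form a pointed polyhedral cone containing $f$. So $f$ is a sum of at most $d+1$ functions $g_i$ on extreme rays of this cone. Each $g_i$ vanishes at $d$ affinely independent points of $S$, so $\{g_i>0\}\in\mathscr H$. These halfspaces cover $H$, and each $\{g_i>0\}\setminus H$ misses $S$. □

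*Lemma 3:* Let $0<\eta\le1/4$, $L=\ln(1/\eta)$, and $k=\sup_{s\ge\eta}w(s)/s$, so that $1\le k\le1/\eta$. Then

$$\ln N_I\big(5w(\eta)+4\eta,\ P\big)\le CkL^3.$$

*Proof:* Fix $c\in\mathscr C$. We choose $u\supset c$ and $l\subset c$ from short lists that do not depend on $c$.

*The outer set.* Start with the remainder $B=\mathbb R^d\setminus c$. Go through the levels $s=2^j\eta$ in decreasing order, from the least such $s\ge1$ down to $s=\eta$. At level $s$, as long as some closed halfspace disjoint from $c$ meets $B$ in probability greater than $s$, remove it from $B$.

Every point outside $c$ is interior to a closed halfspace disjoint from $c$. So at the end of level $s$ we have $B=W(B,s)$, and hence $P(B)\le w(s)$. It follows that at most $w(2s)/s\le2k$ halfspaces are removed at level $s$. Their total number is at most $CkL$, and also at most $1/\eta$.

The complements of these halfspaces are open halfspaces, whose intersection contains $c$ and exceeds it by probability at most $w(\eta)$. Enlarge each by Lemma 2 with $\tau=\eta^2$, and let $u$ be the intersection of the enlargements. Then $P(u\setminus c)\le w(\eta)+\eta$, and there are at most $\exp(CkL^2)$ possibilities for $u$.

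*The inner set.* Fix a set $S$ of at most $\eta^{-C}$ points that meets every closed convex set of probability greater than $\eta$. Put $c'=\operatorname{conv}(S\cap c)$. A point of $c\setminus c'$ is interior to a closed halfspace whose intersection with $c$ misses $S$. Thus $c\setminus c'\subset W(c,\eta)$, and $P(c\setminus c')\le w(\eta)$.

We next reduce the number of vertices. Let $T_j$ be the hull of those of $X_1,\dots,X_j$ that fall in $c'$, and let $e_j=\mathbb E\,P(c'\setminus T_j)$. If these points meet every set $c'\cap H$ of probability greater than $s$, with $H$ an open halfspace, then by separation, as in [20] and [17],

$$c'\setminus T_j\subset W(c',s). \tag{6}$$

By the net theorem there is $C_0=C_0(d)$ such that

$$e_j\le w(s)+\eta\le2ks\qquad\text{whenever }s\ge\eta\text{ and }j\ge C_0L/s.$$

Take $n=\lceil C_0L/\eta\rceil$, so that $e_n\le w(\eta)+\eta$. The polytope $T_n$ is spanned by the $X_j$ that fall in $c'\setminus T_{j-1}$. Their expected number is

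$$\sum_{j=0}^{n-1}e_j\le1+\sum_{j=1}^{n-1}\frac{2kC_0L}{j}\le CkL^2.$$

By Markov's inequality, there is an outcome in which $P(c'\setminus T_n)\le3(w(\eta)+\eta)$ and $T_n$ has at most $CkL^2$ vertices. Each vertex lies in the hull of at most $d+1$ points of $S\cap c$. Let $l$ be the hull of all these points. Then $T_n\subset l\subset c$, so $P(c\setminus l)\le4w(\eta)+3\eta$. There are at most $\exp(CkL^3)$ possibilities for $l$. □

It remains to remove the dependence on the dimension.

*Lemma 4:* Let $\mathscr X$ be a separable Banach space, and suppose that $N=N(\epsilon/4,P)$ is finite. Then $P(F)>1-\epsilon$ for some linear subspace $F$ of dimension at most $8N/\epsilon$.

*Proof:* Put $r=2N$ and $\tau=\epsilon/4$. Start from $F=\{0\}$. As long as some subspace $V$ of dimension at most $r$ has $P(V\setminus F)>\tau$, replace $F$ by $F+V$. This stops with $\dim F\le r/\tau$. Let $\nu$ be the restriction of $P$ to $\mathscr X\setminus F$. It gives mass at most $\tau$ to the affine hull of any $r$ points.

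Let $f_1,f_2,\dots$ be linear functionals of norm at most one that separate points. Let the coordinates of a random map $T:\mathscr X\to\mathbb R^r$ be independent copies of $\sum_j2^{-j}U_jf_j$, where the $U_j$ are independent and uniform on $[0,1]$.

If $x_0,\dots,x_r$ are affinely independent, the vectors $(f_j(x_i-x_0))_{i=1}^r$, $j\ge1$, span $\mathbb R^r$. The matrix with columns $T(x_i-x_0)$ then has independent rows with densities, so the $Tx_i$ are almost surely affinely independent. By Fubini's theorem, we can fix a $T$ for which this holds for $\nu^{r+1}$-almost every affinely independent tuple.

The preimage $\Pi$ of any hyperplane of $\mathbb R^r$ now has $\nu(\Pi)\le\tau$. Otherwise the affinely independent tuples in $\Pi^{r+1}$ would have measure at least $(\nu(\Pi)-\tau)^{r+1}>0$, although their images are dependent.

Let $b_1,\dots,b_N$ be the centers of an $\epsilon/4$-cover. Restrict $\nu$ to each $b_i$ and to each complement, and map these $r$ measures to $\mathbb R^r$ by $T$. By the ham sandwich theorem for arbitrary finite measures [21], some hyperplane has at most half of each of them on each open side. Let $c$ be the preimage of one closed side. For every $i$,

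$$d_P(c,b_i)\ge\nu(c\setminus b_i)+\nu(b_i\setminus c)\ge\tfrac12\nu(\mathscr X\setminus b_i)+\tfrac12\nu(b_i)-\tau.$$

The left side is less than $\epsilon/4$ for some $i$. Hence $\nu(\mathscr X)<\epsilon$. □

*Proof of Theorem 1:* a) ⇒ b). Fix $\epsilon\le1/4$, and put $\varphi(s)=\sup_{P\in\mathscr P}N(s/2,P)$. For $P\in\mathscr P$, Lemma 4 gives a subspace $F$ with $P(F)>1-\epsilon$, whose dimension is bounded independently of $P$. Under $P(\cdot\mid F)$, the closed convex subsets of $F$ have covering numbers at most $\varphi$. Lemmas 1 and 3 put them in a bounded number of brackets of width at most $9\epsilon$ (the case $F=\{0\}$ is trivial). Adding $\mathscr X\setminus F$ to every outer set gives brackets for $\mathscr C$ of width at most $10\epsilon$ under $P$.

b) ⇒ c). With brackets of width at most $\epsilon$, the supremum in c) is at most $\epsilon$ plus the largest value of $|P_n-P|$ on their inner and outer sets. Apply Hoeffding's inequality to these sets.

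c) ⇒ d). The hull rule has $\hat c\subset c$ and $P_n(\hat c)=P_n(c)$. Its error is therefore at most twice the supremum in c).

d) ⇒ a). This is the argument of [1]. Suppose that $n$ examples suffice for accuracy $\epsilon$ and $\delta=1/2$, and take $M$ concepts at pairwise distances greater than $2\epsilon$. A sample has at most $2^n$ labelings, so on any sample the rule succeeds for at most $2^n$ of these concepts. Taking expectations gives $M\le2^{n+1}$.

b) ⇒ e). Take $M$ brackets of width at most $\epsilon<1$ that contain $\mathscr C$. On a sample in convex position, $\mathscr C$ has $2^n$ traces, and some bracket accounts for at least $2^n/M$ of them. At least $n-\log_2M$ sample points then lie in its set $u\setminus l$. Thus $\pi_n(P)\le M2^n\epsilon^{\,n-\log_2M}$, and the upper limit in e) is at most $2\epsilon$.

e) ⇒ a). Fix $0<\epsilon<1$, and choose $\beta>0$ with $(1+\beta)^2(1-\epsilon)<1$. There is $A$ such that $\pi_j(P)\le A\beta^j$ for all $j\ge0$ and all $P\in\mathscr P$. The trace of a convex set on a sample is determined by the vertices of the hull of that trace. So the expected number of traces is at most

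$$\sum_{j=0}^n\binom nj\pi_j(P)\le A(1+\beta)^n.$$

If $M=\lfloor(1-\epsilon)^{-n/2}\rfloor$ concepts are at pairwise distances at least $\epsilon$, their traces are all distinct with probability at least $1/2$. Then $M\le2A(1+\beta)^n$. This fails for a large $n$ that does not depend on $P$, and so $N(\epsilon,P)<M$ for that $n$. □

*Remarks:* 1) Convex position is the same as being shattered by $\mathscr C$, so e) is a uniform version of Talagrand's criterion [22] for the Glivenko–Cantelli property. What is new is that metric entropy implies it.

2) Closedness is not important. Any convex set is a directed union of polytopes. Among finitely many brackets for $\mathscr C$, one contains a cofinal subfamily of these polytopes, and hence contains their union. So the theorem also holds for all Borel convex sets.

3) The theorem is not inherited by subclasses. The example of [3] consists of compact subsets of $\{0,1\}^\infty$. Embedding that space in a circle and taking convex hulls realizes it by planar convex sets. It is the entropy of the *whole* class that the proof uses.

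## III. Rates Under an Arbitrary Distribution

The recursion (2) works for every entropy bound, but it iterates $\varphi$ many times. We now show that nearly sharp bounds hold if logarithmic factors are allowed. In this section $P$ is any Borel probability measure on $\mathbb R^d$.

Let $R_m(P)$ be the minimax probability of mispredicting the label of $X_{m+1}$ from $m$ labeled examples, the maximum being over $c\in\mathscr C$. All measurable prediction rules compete. They may depend on $P$ and need not correspond to convex sets.

*Theorem 2:* Let $m\ge1$, $0<\delta<1$, and $n\ge Cm\ln(2m/\delta)$. For every $c\in\mathscr C$, with probability at least $1-\delta$, the hull rule on $n$ examples satisfies

$$d_P(c,\hat c)\le C\ln(2m)\,R_m(P).$$

*Theorem 3:* Let $0<\epsilon\le1/2$, $h\ge\max\{1,\ln N(\epsilon,P)\}$, and $L=\ln(2h/\epsilon)$. Then

$$\ln N_I(CL\epsilon,P)\le CL^4h.$$

Both follow from one lower bound. Let $R_m(P,B)$ be the same minimax risk for the targets $c\cap B$, $c\in\mathscr C$.

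*Lemma 5:* For every Borel set $B$ and every $m\ge1$,

$$P\big(W(B,1/(4m))\big)\le C\ln(2m)\,R_m(P,B).$$

*Proof:* We delete halfspaces at random. The choice of the deletion rate is borrowed from the unique coverage problem [23].

Write $W=W(B,1/(4m))$. Apply Lemma 2 with $\tau=1/(4m)$, and let $H_1,\dots,H_M$ be the members of $\mathscr H$ with $P(B\cap H_j)\le1/(2m)$. They cover $W$. Let $\mu(x)$ be the number of them that contain $x$. On $W$ we have $1\le\mu(x)\le(4m)^C$. So for some $q\in\{1/2,1/4,\dots\}$, the set

$$W'=\{x\in W:\ 1/4<q\mu(x)\le1/2\}$$

has probability at least $P(W)/(C\ln(2m))$.

Select each $H_j$ independently with probability $q$. Let the target be $B$ minus the union of the selected halfspaces. It has the form $c\cap B$ with $c\in\mathscr C$.

Fix $X_1,\dots,X_m$ and $x\in W'$. Let $J$ be the set of $j$ such that $x\in H_j$ and $B\cap H_j$ contains no sample point. The observed labels do not depend on the selections in $J$. Condition on all the other selections. With probability $(1-q)^{\mu(x)-|J|}$, none of them deletes $x$. In that case $x$ belongs to the target with conditional probability $(1-q)^{|J|}\ge1/2$. So any prediction at $x$ errs with probability at least

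$$(1-q)^{\mu(x)-|J|}\big(1-(1-q)^{|J|}\big)\ge q|J|(1-q)^{\mu(x)}\ge q|J|/2.$$

Averaged over the sample, $|J|$ is at least $\mu(x)/2$. The error probability at $x$ is therefore at least $1/16$, and $R_m(P,B)\ge P(W')/16$. □

*Proof of Theorem 2:* By the net theorem and the argument for (6), $c\setminus\hat c\subset W(c,1/(4m))$ with probability at least $1-\delta$. Apply Lemma 5 with $B=c$. Since $\mathscr C$ is closed under intersections, $R_m(P,c)\le R_m(P)$. □

*Proof of Theorem 3:* We first check the standard bound

$$R_m(P,B)\le2(\epsilon+h/m). \tag{7}$$

Intersect the centers of a smallest $\epsilon$-cover with $B$, and predict with the one that makes the fewest mistakes on the sample. Let the $i$th center have error $e_i$ and make $Z_i$ mistakes. Then $\mathbb E\exp(me_i/2-Z_i)\le1$, so $\mathbb E\max_i(me_i/2-Z_i)\le h$ by Jensen's inequality. Also $\mathbb E\min_iZ_i\le m\epsilon$, and (7) follows.

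For $0<s\le1/4$, Lemma 5 and (7) with $m=\lfloor1/(4s)\rfloor$ give

$$w(s)\le C\ln(1/s)\,(\epsilon+hs).$$

Take $\eta=\epsilon/(2h)$. Then $w(\eta)\le CL\epsilon$ and $\sup_{s\ge\eta}w(s)/s\le CLh$. Lemma 3 completes the proof. □

*Remark:* By Theorem 2, full knowledge of $P$, and hence any amount of unlabeled data, is worth at most logarithmic factors in learning convex sets. In the example of [3] it decides whether learning is possible at all.

If $\ln N(\epsilon,P)=O(\epsilon^{-\gamma})$, Theorem 3 gives

$$\ln N_I(\epsilon,P)=O\big(\epsilon^{-\gamma}\ln^{4+\gamma}(1/\epsilon)\big).$$

So the two entropies have the same exponent under every measure. For $\gamma<1$, Dudley's condition $\int_0^1(\ln N_I(x^2,P))^{1/2}dx<\infty$ for the central limit theorem [24] therefore holds. Likewise, the upper bounds of [25] for noisy labels, which use brackets, and the lower bounds there, which use metric entropy, are governed by the same exponent for convex sets. We do not know whether the logarithmic factors in Theorems 2 and 3 are necessary.

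## IV. Lower Layers

A *lower layer* in $\mathbb R^d$ or $\{0,1\}^\infty$ is a set that contains, with each point $x$, every $y\le x$ in the coordinatewise order. Now let $\mathscr C$ be the class of Borel lower layers. Part b) below shows that Theorem 1 does not follow merely from closure under intersections.

*Theorem 4:* a) In $\mathbb R^d$, for every family $\mathscr P$, condition (1) implies $\sup_{P\in\mathscr P}N_I(\epsilon,P)<\infty$ for all $\epsilon>0$, and hence PAC learnability.

b) In $\{0,1\}^\infty$ there is a family $\mathscr P$ satisfying (1) under which $\mathscr C$ is not PAC learnable.

*Proof:* a) Let $0<\epsilon<1$, and define $\alpha_t$ by (2) with $\varphi=\sup_{P\in\mathscr P}N(\cdot,P)$. Put $\tau=\alpha_d/(3d)$ and fix $P\in\mathscr P$. Using quantiles, cut each axis into at most $2/\tau+1$ consecutive intervals, each of which is a single point or has marginal probability at most $\tau$. Their products are *cells*, indexed by integer vectors.

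Bracket $c$ between the union of the cells contained in it and the union of the cells meeting it. The number of such brackets is bounded in terms of $\tau$ and $d$. It suffices to show that the *mixed* cells, which meet both $c$ and its complement, have total probability at most $\epsilon$.

Suppose not. Split the mixed cells into particles as in Step 1 of Lemma 1, and let $z_i=(z_i^1,\dots,z_i^d)$ be the index of the cell of particle $i$. A relation is now a pair $(i,i')$ from different groups with $z_i\le z_{i'}$. The claim of Step 2 holds with the same proof, taking for $c_S$ the union of the cells whose index is at most $z_j$ for some $j\in\bigcup_{a\in S}J_a$.

At stage $t\le d$ we maintain integers $o^1,\dots,o^t$, a set $G$ of weight at least $\alpha_t$, and an injective map $j$ from $G$ to the particles, such that for $i\in G$,

$$z_i\le z_{j(i)},\qquad z_i^s\le o^s\le z_{j(i)}^s\quad(s\le t).$$

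Initially $j(i)=i$. For the step, order $G$ by $z_i^{t+1}$ and form groups as in Step 3. We obtain disjoint relations $(i,i')$ with heads in one group, on which $z_i^{t+1}$ has extreme values $g^-$ and $g^+$. For each relation, one of $g^-,g^+$ lies in $[z_i^{t+1},z_{i'}^{t+1}]$. Let $o^{t+1}$ be one that does so for at least half of the relations. Keep those heads, and give $i$ the new partner $j(i')$. This establishes stage $t+1$.

At stage $d$, call a particle $i$ *bad* if $z_i^s=o^s$ for some $s$ such that interval $o^s$ of axis $s$ is not a single point. The bad particles have weight at most $d\tau$. Since $2d\tau<\alpha_d$, there is $i\in G$ such that neither $i$ nor $j(i)$ is bad. Every point of the cell of $i$ is then below every point of the cell of $j(i)$. The latter cell meets $c$, so the former lies in $c$, although it is mixed. This contradiction proves the bound on $N_I$.

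As in Theorem 1, uniform convergence follows, and so does learnability by the lower layer generated by the positive examples.

b) For $k\ge1$, let $\Sigma$ be an alphabet of $2k^4$ letters, and let $V_k=\Sigma^k\times\{1,\dots,k\}$. Put $(\omega,t)\preceq(\omega',t')$ if $t'-t$ is at least the Hamming distance between $\omega$ and $\omega'$. Embed this partial order in $\{0,1\}^\infty$ by sending $v$ to the indicator of $\{v':v'\preceq v\}$, followed by zeros. The traces of lower layers on $V_k$ are exactly the sets $\{t\le f(\omega)\}$, where $f:\Sigma^k\to\{0,\dots,k\}$ changes by at most one when one letter is changed.

For each $A\subset\Sigma$ of size $k^4$, define $P_{k,A}$ as follows. A fair coin chooses $A$ or its complement. The letters of $\omega$ are drawn independently and uniformly from the chosen set, and $t$ is independent and uniform. Let $\mathscr P$ consist of all the $P_{k,A}$.

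Given the coin, $f$ has variance at most $k/4$ by the Efron–Stein inequality. Fix an integer $r\ge1$. On each of the two outcomes, replace $f$ by the number $\lfloor ak/r\rfloor$, $a\in\{0,\dots,r\}$, nearest to its conditional mean. This changes the set by probability at most $1/(2\sqrt k)+1/r+1/k$, and only $(r+1)^2$ sets result. Thus $N(\epsilon,P_{k,A})\le(\lceil2/\epsilon\rceil+1)^2$ for $k\ge16/\epsilon^2$. For the finitely many smaller $k$, the covering number is at most $2^{|V_k|}$. So (1) holds.

Given $n$, take $k>n$ and choose $A$ uniformly. Use the target for which $f(\omega)$ counts the positions of $\omega$ whose letter is in $A$. The label of each point is then its coin.

Consider $n$ examples and one test point. Given the $n+1$ coins, the at most $k^2$ letters are all distinct with probability at least $1/2$. Given this event as well, they form a uniformly random sequence of distinct letters, by symmetry. So the joint law of points and labels is at least one half of a law under which the labels are fair coins independent of the points and of each other. Every rule therefore has average error at least $1/4$, which excludes $\epsilon=\delta=1/10$. □
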